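\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ro}{\mathcal{R}^{\circ}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\xin}{x_{\mathrm{init}}}
\newcommand{\Xg}{\mathcal{X}_{\mathrm{goal}}}
\newcommand{\Tp}{T_{\mathrm{prop}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cell}{\operatorname{cell}}

\begin{document}

\title{Coverage rate and conditions for asymptotic optimality of RRT with forward propagation for accessible analytic systems}
\author{Claude}
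\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rapidly-exploring Random Tree (RRT) with random controls and durations is probabilistically complete, and is commonly regarded as suboptimal. We study the unmodified algorithm for real-analytic systems that satisfy the Lie algebra rank condition, allowing any degree of underactuation and any bounded open free space in $\dR^d$. We first show that it covers states at the rate of independent uniform samples: on compact subsets of the interior of the reachable set, a ball of radius $r$ is missed after $k$ iterations with probability at most $ae^{-bkr^d}$. We then show that the tree almost surely approximates every valid trajectory from the start, and so is asymptotically optimal, in each of two cases. In the first, all states from which one propagation leads to the start are interior to the reachable set. The probability of exceeding the optimum by a fixed amount then decays polynomially, and no faster if near-optimal first edges are rare. In the second, the robot cannot come back close to its start, and the decay is at least stretched exponential. Some condition on the start is necessary: we give a planar problem on which RRT is asymptotically optimal for small maximal propagation times, and almost surely suboptimal for a larger one.
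\end{abstract}

\begin{IEEEkeywords}
Motion and Path Planning, Nonholonomic Motion Planning, Asymptotic Optimality
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{or} a quarter of a century, the RRT of LaValle and Kuffner~\cite{LK01} has been a standard planner for robots whose dynamics can be simulated but not inverted. It draws a random state, selects the nearest vertex of a tree, and propagates a control from that vertex. Kleinbort, Solovey, Littlefield, Bekris and Halperin~\cite{KSLBH19} proved that it is probabilistically complete (PC) for Lipschitz systems when the control and the duration are both random.

Completeness says that the tree eventually comes close to every reachable state. It does not say whether the tree covers those states efficiently, or whether it comes close to every \emph{trajectory}. The second question is usually considered closed. RRT is described as not being asymptotically optimal (AO)~\cite{KSLBH19,LLB16,KGSBBH20}, and AO planners are obtained by changing how it selects vertices. However, the suboptimality proofs behind this description~\cite{KF11,NRH10} concern an RRT that steers to its samples, and whose edges therefore shrink as the tree fills the space. Under random propagation they do not shrink.

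Once the tree has $k$ vertices, one expects a given vertex to be selected with probability of order $1/k$. The harmonic series diverges, which suggests that every vertex keeps producing new edges. But the series only barely diverges, and the vertices are far from independent. A propagation with $D$ controls depends on $D+1$ parameters, so when $d>D+1$ all children of a vertex lie on a set of measure zero. In addition, vertices next to obstacles have very large Voronoi cells, and their children can crowd other vertices out of the selection. This paper shows that these effects can be controlled under broad conditions, and that they can destroy optimality otherwise.

\subsection{Contribution}
We analyze the kinodynamic algorithm of~\cite{KSLBH19} as it stands, for analytic systems satisfying the rank condition. No regularity of the obstacle boundaries is assumed, and a propagation need not have a density.

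\emph{Coverage (Theorem~\ref{thm:cover}).} On compact subsets of the interior of the reachable set, the tree enters a ball of radius $r$ after $O(r^{-d})$ iterations in expectation, with an exponential tail. The exponent is optimal, and depends neither on the number of controls nor on the degree of nonholonomy. Tracking a single trajectory, as in~\cite{KSLBH19}, requires the state, control and duration to be accurate simultaneously, which gives $r^{-(d+D+1)}$.

\emph{Optimality (Theorem~\ref{thm:ao}).} The tree almost surely approximates every valid trajectory from the start if the start is \emph{sheltered} or \emph{transient} (Definition~\ref{def:start}). RRT is then AO for every continuous nonnegative running cost, although the cost plays no part in growing the tree. A start at which the robot is locally controllable is sheltered whenever the maximal propagation time is below a threshold, which does not depend on the desired accuracy. A start is transient if, for instance, time is a state coordinate.

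\emph{Limits (Theorems~\ref{thm:slow} and~\ref{thm:counter}).} If the start is interior to the reachable set and near-optimal first edges are rare, the waiting time for a near-optimal solution has infinite mean. For a transient start all its moments are finite. For a start that is neither sheltered nor transient, AO can fail.

After a review of earlier work in Section~\ref{sec:related}, we treat coverage in Section~\ref{sec:cover}, optimality in Section~\ref{sec:ao}, and the negative results in Section~\ref{sec:limits}. Section~\ref{sec:disc} lists the cases left open.

\section{Related work}\label{sec:related}
The guarantees of RRT depend on its extension rule. Kunz and Stilman~\cite{KS14} showed that a fixed time step with best-input extension is not PC. For random controls and durations, the corrected proof in~\cite{KSLBH19} leads the tree through balls of increasing radii. Our Lemma~\ref{lem:track} is that argument.

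Anand and Devroye~\cite{AD20} showed that geometric RRT with step size $r$ covers an obstacle-free cube at resolution $r$ in $\Theta(r^{-d}\log(1/r))$ expected iterations. In that setting a sample close to the tree becomes a vertex, which is not the case under forward propagation. Deshpande and How~\cite{DH26} recently obtained deterministic coverage and near-optimality bounds for a different forward-propagating tree, for differentially flat systems.

\subsection{AO with forward propagation}
Karaman and Frazzoli~\cite{KF11} proved that geometric RRT is almost surely suboptimal; see also Nechushtan et al.~\cite{NRH10}. Their observation that optimality requires infinitely many useful branches at the root underlies Section~\ref{sec:limits}. Bera et al.~\cite{BGS17} argue for suboptimality from the distribution of vertex degrees, in a holonomic model with uniformly placed vertices.

A tree that selects its vertices uniformly at random is AO~\cite{LLB16,PKP14}, and there the selection probability $1/k$ holds by design. SST~\cite{LLB16} uses costs for selection and pruning; Moncton and Frew~\cite{MF26} showed that its pruning can exclude all trajectories close to an optimal one. AO-RRT~\cite{HZ16,KGSBBH20} adds the cost to the state, so that optimality becomes a question of completeness. In plain RRT, cheap and expensive vertices compete for the same samples, and these analyses do not apply. The approximation of all trajectories is the analogue for trees of the probabilistic exhaustivity of roadmaps~\cite{SJP15}.

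Two of our probabilistic tools have familiar sources. Lemma~\ref{lem:insert} is an insertion argument in the spirit of the Mecke formula~\cite{LP17}, and the proof of Theorem~\ref{thm:ao} uses a weighted drift function as in~\cite{HM11}.

\section{Coverage of the reachable set by RRT}\label{sec:cover}
Subsection~\ref{ssec:prelim} fixes the model for the whole paper, and Subsection~\ref{ssec:coverproof} proves the coverage bound.

\subsection{Preliminaries}\label{ssec:prelim}
The state space $\X\subset\dR^d$ is compact. The free space $\F\subset\X$ is open in $\dR^d$ and contains the start $\xin$. The control space $\U\subset\dR^D$ is compact and convex, with nonempty interior. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for Lebesgue measure, and $\B_r(x)$ for a closed ball. The dynamics are $\dot x=f(x,u)$, and the following holds throughout.

\begin{assumption}\label{as:main}
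The map $f$ is real analytic on a neighborhood of $\X\times\U$. At every $x\in\F$, the vector fields $f(\cdot,u)$, $u\in\U$, and their iterated Lie brackets span $\dR^d$.
\end{assumption}

Multiplying $f$ by a cutoff equal to one near $\X\times\U$, we regard it as smooth and compactly supported on $\dR^d\times\dR^D$. Fix the maximal propagation time $\Tp>0$. A \emph{label} is a pair $\xi=(u,t)\in\Xi:=\U\times[0,\Tp]$, and $\Phi_\xi=\Phi_{u,t}$ is the time-$t$ flow of $f(\cdot,u)$. There is $L\ge1$ such that $\Phi_{u,t}(x)$ is $L$-Lipschitz in $x$ and in $(u,t)$ for $|t|\le\Tp$. In particular, $\Phi_\xi^{-1}$ is $L$-Lipschitz.

A \emph{word} is a sequence $w=(\xi_1,\dots,\xi_m)$ of labels, and $\Phi_w=\Phi_{\xi_m}\circ\dots\circ\Phi_{\xi_1}$. From a state $z_0$ it generates a trajectory with $m$ edges through the states $z_j=\Phi_{\xi_j}(z_{j-1})$. Words describe all piecewise constant controls, and we consider only such trajectories. A trajectory is \emph{valid} if it lies in $\F$. Its \emph{clearance}, the distance from it to the complement of $\F$, is then positive.

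Let $\R$ be the set of endpoints of valid trajectories from $\xin$, and let $\Ro$ be its interior. Neither depends on $\Tp$. A valid trajectory that starts in $\Ro$ stays in $\Ro$, because validity is an open condition and flows are homeomorphisms.

\begin{algorithm}
\caption{RRT with forward propagation~\cite{LK01,KSLBH19}}\label{alg}
\begin{algorithmic}[1]
\State start with the tree consisting of the root $\xin$
\For{$i=1$ to $k$}
\State draw $s\in\X$ and $\xi\in\Xi$, uniformly and independently
\State $v\gets$ the vertex nearest to $s$ (the oldest, in case of a tie)
\If{the trajectory generated by $\xi$ from $v$ is valid}
\State add $\Phi_\xi(v)$ as a child of $v$, with edge label $\xi$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $V_k$ be the vertex set after $k$ iterations of Algorithm~\ref{alg}. An estimate holds \emph{from any initial tree} if it holds, with the same constants, when line~1 is replaced by any finite tree rooted at $\xin$, with vertex set $V_0$. Such an estimate can be applied conditionally on the past of a run. The symbols $c,C$ denote positive constants that may change from line to line. They depend on the problem and on sets fixed in the context, but not on iteration counts or variable radii.

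We use Krener's theorem~\cite{Kre74}, \cite[Ch.~4]{Son98} in the following form. For every $x\in\F$ and $\varepsilon>0$ there is a word $w$ of length $d$, with durations in $(0,\varepsilon)$, at which the derivative of $\Phi_w(x)$ with respect to the $d$ durations is nonsingular. Applied to $-f$, it gives the same statement for $\Phi_w^{-1}(x)$.

\subsection{Coverage proof}\label{ssec:coverproof}
We prepare the theorem with three lemmas. The first is the tracking argument of~\cite{KSLBH19}.

\begin{lemma}\label{lem:track}
For every $m$ there is $\Lambda_m\ge1$ with the following property. Let $(\xi_1,\dots,\xi_m)$ generate a trajectory through $z_0,\dots,z_m$ with clearance greater than $\Lambda_m\rho$. Suppose that the tree has a vertex in $\B_\rho(z_0)$, and that there are later iterations $i_1<\dots<i_m$ such that iteration $i_j$ draws a state in $\B_\rho(z_{j-1})$ and a label within $\rho$ of $\xi_j$. Then after iteration $i_m$ the tree has a vertex within $\Lambda_m\rho$ of $z_m$.
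\end{lemma}
\begin{proof}
Put $e_0=\rho$, $e_j=L(e_{j-1}+3\rho)$ and $\Lambda_m=e_m/\rho$. If some vertex is within $e_{j-1}$ of $z_{j-1}$, then iteration $i_j$ selects a vertex within $e_{j-1}+2\rho$ of $z_{j-1}$. The new edge stays within $e_j$ of the $j$th reference edge, so it is valid, and it ends within $e_j$ of $z_j$.
\end{proof}

Next we show that a short random trajectory, traced backward from a target, has a fair chance of starting near the tree.

\begin{lemma}\label{lem:geom}
For every $y_0\in\Ro$ there are $0<\tau_0<\eta<1$ and $\kappa\ge1$ such that $\B_{4\eta}(y_0)\subset\Ro$ and the following hold for all $y\in\B_{2\eta}(y_0)$.

(a) A valid trajectory leads from $\xin$ to $y$. Its number of edges, and a positive lower bound on its clearance, do not depend on $y$.

(b) Suppose that a finite set $V$ and positive numbers $\tau,h$ satisfy
\begin{equation}\label{eq:dense}
\tau\le\tau_0,\qquad h\le\tau^\kappa,\qquad
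|\{x\in\B_\tau(y):\dist(x,V)>h\}|\le\tau^\kappa .
\end{equation}
Let $0<\rho\le h$ and let $w$ be uniform in $\Xi^d$. With probability at least $\tau^\kappa(\rho/h)^d$, the trajectory with word $w$ that ends at $y$ lies in $\B_\tau(y)$ and starts within $\rho$ of $V$.
\end{lemma}
\begin{proof}
For a word $w$ with controls $\mathbf u\in\U^d$ and durations $\mathbf t\in\dR^d$, put $\Psi(y,\mathbf u,\mathbf t)=\Phi_w^{-1}(y)$ and $\Delta=\det\partial_{\mathbf t}\Psi$. Take $\varepsilon\le\Tp$ so small that all backward trajectories from $y_0$ with $\mathbf t\in(-\varepsilon,\varepsilon)^d$ stay in $\Ro$. Krener's theorem gives $\mathbf u^0$ and $\mathbf t^0\in(0,\varepsilon)^d$ with $\Delta(y_0,\mathbf u^0,\mathbf t^0)\ne0$.

(a) The state $z=\Psi(y_0,\mathbf u^0,\mathbf t^0)$ is reachable. Differentiating the identity $\Phi_w(\Psi(y_0,\mathbf u^0,\mathbf t))=y_0$ shows that $\mathbf t\mapsto\Phi_w(z)$ is nonsingular at $\mathbf t^0$. A fixed trajectory to $z$, followed by the controls $\mathbf u^0$ with durations near $\mathbf t^0$, therefore reaches every $y$ near $y_0$.

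(b) The function $\Delta(y_0,\mathbf u^0,\cdot)$ is analytic on $(-\varepsilon,\varepsilon)^d$ and does not vanish identically. Hence one of its partial derivatives at $\mathbf t=0$, of some order $\nu\ge0$, is nonzero. This derivative stays bounded away from zero for $y\in\B_{2\eta}(y_0)$ and $\mathbf u$ in a fixed neighborhood of $\mathbf u^0$, if $\eta$ is small. Fix such $y$ and $\mathbf u$.

For small $\sigma>0$, the Taylor polynomial of degree $\nu$ of $\mathbf t\mapsto\Delta(y,\mathbf u,\sigma\mathbf t)$ has a coefficient of absolute value at least $c\sigma^\nu$. By equivalence of norms on polynomials of degree at most $\nu$, its maximum modulus on $[1,2]^d$ is at least $c\sigma^\nu$. The remainder is $O(\sigma^{\nu+1})$. So at some point of $[\sigma,2\sigma]^d$ we have $|\Delta|\ge c\sigma^\nu$, and the least singular value of $\partial_{\mathbf t}\Psi$ is at least $c\sigma^\nu$. The second derivatives of $\Psi$ are bounded. The inverse function theorem, applied on a ball of radius $c\sigma^{\nu+1}$ around that point, shows that $\Psi(y,\mathbf u,[0,3\sigma]^d)$ contains a ball of radius $c\sigma^{2\nu+1}$.

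Let $\sigma$ be a small constant multiple of $\tau$, and let $\tau_0$ be small. Then $3\sigma\le\Tp$, and all these backward trajectories lie in $\B_\tau(y)$. Their initial states cover a ball $B$ of radius $r'=c\tau^{2\nu+1}$. Let $B'$ be the concentric ball of half the radius. For large $\kappa$ we have $\tau^\kappa\le\min\{r'/4,|B'|/2\}$ for all $\tau\le\tau_0$.

Among the points of $V$ within $h$ of $B'$, choose a maximal subset with pairwise distances greater than $2h$. By~\eqref{eq:dense}, the balls of radius $3h$ around them cover at least half of $B'$. The balls of radius $\rho$ around them are disjoint and lie in $B$. Thus the points of $B$ within $\rho$ of $V$ have measure at least $c|B'|(\rho/h)^d$. Since $\Psi$ is Lipschitz in $\mathbf t$, the set of durations that lead to these points also has measure at least $c|B'|(\rho/h)^d$. Integrate over $\mathbf u$, and enlarge $\kappa$ to absorb the constants.
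\end{proof}

The third lemma removes the need to sample accurate labels. We accept whichever labels are drawn, and build the reference trajectory from them in reverse order of time.

\begin{lemma}\label{lem:refine}
In the setting of Lemma~\ref{lem:geom}, suppose that the initial vertex set $V_0$ satisfies~\eqref{eq:dense}. For $0<h'\le h$,
\[
\Pr[\dist(y,V_k)>h']\le C\exp\big(-ck\tau^\kappa(h'^2/h)^d\big).
\]
\end{lemma}
\begin{proof}
Put $\rho=h'/\Lambda_d$, $p=|\B_\rho|/|\X|$ and $\ell=\lceil\rho^{-d}\rceil$. Divide the iterations into groups, each made of $d$ consecutive blocks of length $\ell$. In a given group set $z_d=y$, and examine the blocks in the order $j=d,\dots,1$. In block $j$, take the first draw $(s,\xi)$ with
\[
s\in\B_\rho\big(\Phi_\xi^{-1}(z_j)\big),
\]
and set $\xi_j=\xi$ and $z_{j-1}=\Phi_\xi^{-1}(z_j)$. If there is no such draw, abandon the group.

Block $j$ is independent of the blocks examined before it. Given its label, a draw qualifies with probability at most $p$, with equality if the displayed ball lies in $\X$. On those labels, the conditional density of $\xi_j$ with respect to the uniform law is at least $\sum_{i<\ell}(1-p)^ip=1-(1-p)^\ell\ge c$. Consequently $(\xi_1,\dots,\xi_d)$ has density bounded below by a positive constant on the words described in Lemma~\ref{lem:geom}(b). The group yields such a word with probability at least $c\tau^\kappa(\rho/h)^d$.

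The corresponding trajectory has clearance at least $\eta>\Lambda_d\rho$, so Lemma~\ref{lem:track} gives a vertex within $h'$ of $y$. The event that a group yields such a word depends only on $V_0$ and the draws of that group. These events are therefore independent, and there are $\lfloor k/(d\ell)\rfloor$ groups.
\end{proof}

The coverage theorem follows by applying this lemma on a rapidly decreasing sequence of scales.

\begin{theorem}\label{thm:cover}
Under Assumption~\ref{as:main}, for every compact $K\subset\Ro$ there are $a,b>0$ such that, from any initial tree,
\[
\Pr[\dist(y,V_k)>r]\le ae^{-bkr^d}
\qquad\text{for all }y\in K,\ 0<r\le1,\ k\ge0 .
\]
\end{theorem}
\begin{proof}
By compactness we may take $K=\B_\eta(y_0)$, as in Lemma~\ref{lem:geom}. By adjusting $a$ and $b$, we may assume that $r$ is small and that $M:=kr^d\ge1$. Put $q=d+D+1$, $h=r^{d/(2q)}$, and
\[
r_j=\min\{h,\ r\,2^{(3/2)^j-1}\},\qquad
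\tau_j=2^{-j-1}\tau_0,\qquad
O_j=\B_{\eta+\tau_0(1-2^{-j})}(y_0).
\]
Here and below in this proof, the factor $\tau_0$ in these definitions is the constant of Lemma~\ref{lem:geom}, and we write $\bar\tau_j$ for $2^{-j-1}\tau_0$ to distinguish the two at $j=0$. Then $r_0=r$, $O_0=K$, $O_j\subset\B_{2\eta}(y_0)$, and $\B_{\bar\tau_j}(y)\subset O_{j+1}$ for $y\in O_j$. Let $J$ be the least index with $r_J=h$. Since $2^J=O(\log^2(1/r))$, for small $r$ we have $h\le\bar\tau_j^{\,\kappa}$ for all $j\le J$.

Divide the run into phases $J,J-1,\dots,0$, in this order. Phase $J$ has $\lfloor k/2\rfloor$ iterations, and phase $j<J$ has $\lfloor2^{-j-2}k\rfloor$. For $1\le j\le J$, let $E_j$ be the event that, at the end of phase $j$, the points of $O_j$ farther than $r_j$ from all vertices have measure at most $\bar\tau_{j-1}^{\,\kappa}$.

For phase $J$, apply Lemma~\ref{lem:track} to the trajectories of Lemma~\ref{lem:geom}(a), with $\Lambda_m\rho=h/2$. Each of the $m$ required draws occurs with probability at least $ch^q$ per iteration, since $\Xi$ is a convex body. Splitting the phase into $m$ blocks, and taking a union bound over an $(h/2)$-net of $O_J$, we get
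\[
\Pr[E_J^c]\le Ch^{-d}e^{-ckh^q}=Ch^{-d}e^{-cMr^{-d/2}}\le Ce^{-cM}.
\]
The last step uses $Mr^{-d/2}\ge(M+r^{-d/2})/2$.

Now let $j<J$, and condition on a history in $E_{j+1}$. Condition~\eqref{eq:dense} holds at every $y\in O_j$, with parameters $\bar\tau_j$ and $r_{j+1}$. Moreover, $r_j^2/r_{j+1}\ge\frac r2\,2^{(3/2)^j/2}$. By Lemma~\ref{lem:refine}, the probability that $y$ is farther than $r_j$ from all vertices after phase $j$ is at most
\begin{equation}\label{eq:scale}
C\exp\big(-cM\,2^{-(\kappa+1)j}\,2^{d(3/2)^j/2}\big)\le Ce^{-cM2^j},
\end{equation}
with constants independent of $j$. For $j\ge1$, Fubini's theorem and Markov's inequality give $\Pr[E_{j+1}\setminus E_j]\le C2^{\kappa j}e^{-cM2^j}$. As $M\ge1$, these bounds sum to at most $Ce^{-cM}$. Hence $E_1$ fails with probability at most $Ce^{-cM}$, and~\eqref{eq:scale} with $j=0$ completes the proof.
\end{proof}

A union bound over an $(r/2)$-net of $K$ gives
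\begin{equation}\label{eq:disp}
\Pr\Big[\max_{y\in K}\dist(y,V_k)>r\Big]\le Cr^{-d}e^{-ckr^d}.
\end{equation}
By the Borel--Cantelli lemma, the dispersion of $V_k$ on $K$ is almost surely $O((\log k/k)^{1/d})$. The exponent $d$ in Theorem~\ref{thm:cover} cannot be lowered when $|K|>0$, because the points within $r$ of $V_k$ have measure at most $(k+1)|\B_r|$.

\section{Asymptotic optimality of RRT under differential constraints}\label{sec:ao}
We now pass from states to trajectories. Lemma~\ref{lem:track} does not suffice here, since the vertex that it selects near $z_j$ may have arrived there by any route. We must show that particular vertices are selected.

\subsection{Preliminaries}
Let $\Xg\subset\F$ be open, with $\xin\notin\Xg$. A \emph{solution} is a valid trajectory from $\xin$ to $\Xg$, and we assume that one exists. Its cost is $\int g(x(t),u(t))\,dt$, where $g\ge0$ is continuous on $\X\times\U$. Let $c^*$ be the infimum of the costs of solutions. Let $Y_k$ be the least cost of a path in the tree from the root to a vertex in $\Xg$ after $k$ iterations, or $\infty$ if there is none. RRT is \emph{AO} if $Y_k\to c^*$ almost surely.

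\begin{definition}
An \emph{$\varepsilon$-copy} of a word $w^*$ is a path from the root whose word is a prefix of total duration at most $\varepsilon$, followed by a word of the same length as $w^*$ whose labels are within $\varepsilon$ of those of $w^*$.
\end{definition}

As $\varepsilon\to0$, the trajectory, endpoint and cost of an $\varepsilon$-copy converge to those of $w^*$.

\begin{definition}\label{def:start}
The start is \emph{sheltered} if $\Phi_\xi^{-1}(\xin)\in\Ro$ for all $\xi\in\Xi$. It is \emph{transient} if for every $\varepsilon>0$ there is $\delta>0$ such that every valid trajectory from $\xin$ that ends in $\B_\delta(\xin)$ has duration at most $\varepsilon$.
\end{definition}

If $\B_\delta(\xin)\subset\Ro$, the start is sheltered whenever $\Tp\max_{\X\times\U}\|f\|\le\delta$. Such a ball exists if $f$ is linear in $u$ and $0$ is interior to $\U$, by Chow's theorem. It also exists if $\xin$ is an equilibrium, for a control interior to $\U$, with controllable linearization~\cite{Son98}. These cases include a kinematic car that can reverse, a fully actuated manipulator at rest, and a hovering quadrotor. The trajectories to be approximated may pass arbitrarily close to obstacles.

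The start is transient if some smooth function of the state increases along all valid trajectories at a rate bounded away from zero. An example is the time coordinate in planning among moving obstacles. Transience places no restriction on $\Tp$.

For a finite set $V$, let $v(s)$ be the point of $V$ selected by the sample $s$. We write
\[
\cell(z,V)=\{s\in\X:\|s-z\|\le\dist(s,V)\}
\]
for the closed Voronoi cell of $z$ in $V\cup\{z\}$.

\subsection{Asymptotic optimality proof}
Three further lemmas are needed. The first shows that Voronoi cells inside the reachable set are not too large.

\begin{lemma}\label{lem:cell}
Let $K$ be compact, and suppose that its closed $\delta$-neighborhood $K'$ lies in $\Ro$, where $0<\delta\le1$. From any initial tree, for $z\in K$, $s\in\X$ and $0\le\rho\le\frac14\min\{\|s-z\|,\delta\}$,
\[
\Pr\big[\dist(s,V_k)\ge\|s-z\|-\rho\big]\le Ce^{-ck\|s-z\|^d}.
\]
In particular, $\E|\cell(z,V_k)|\le C/k$ for $k\ge1$.
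\end{lemma}
\begin{proof}
We may assume $s\ne z$. Let $l=\min\{\|s-z\|,\delta\}$, and let $y\in K'$ be the point at distance $l$ from $z$ on the segment from $z$ to $s$. The event implies $\dist(y,V_k)\ge l-\rho>l/2$. Since $\X$ is bounded, $l\ge c\|s-z\|$, and Theorem~\ref{thm:cover} for $K'$ gives the first claim. For the second, take $\rho=0$ and integrate over $s$.
\end{proof}

The next lemma limits the crowding of new vertices around a point. It uses the one-dimensional spreading caused by the random duration, which is present even when a propagation has no density.

\begin{lemma}\label{lem:crowd}
For every compact $K\subset\F$ there is $\alpha\in(0,1]$ such that the following hold for $x\in K$ and $\rho>0$, where $(s,\xi)$ is uniform in $\X\times\Xi$.

(a) For every state $v$, $\Pr[\Phi_\xi(v)\in\B_\rho(x)]\le C\rho^\alpha$.

(b) For every finite $V$ and $\rho\le h\le1$,
\[
\Pr\big[\dist(s,V)\le h,\ \Phi_\xi(v(s))\in\B_\rho(x)\big]\le Ch^d(\rho/h)^\alpha .
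\]

(c) Suppose that the start is sheltered. There is $\delta_0>0$, independent of $K$, such that if also $x\in\B_{\delta_0}(\xin)$, then from any initial tree the probability that the next $k$ iterations add a vertex in $\B_\rho(x)$ is at most $C(\rho k^{1/d})^\alpha$.
\end{lemma}
\begin{proof}
Let $\sigma_u=\|f(x,u)\|$. We first show that, for uniform $u\in\U$,
\begin{equation}\label{eq:sub}
\E\min\{1,\rho/\sigma_u\}\le C\rho^\alpha .
\end{equation}
By the rank condition, the analytic map $f(x,\cdot)$ does not vanish identically on $\U$. So near each point of $K\times\U$, some component of $f$ has a directional derivative in $u$, of some order $j\ge0$, that is bounded away from zero. The sublevel estimate~\cite{CCW99} states that if $|\phi^{(j)}|\ge1$ on an interval, with $j\ge1$, then $|\{|\phi|\le\lambda\}|\le C_j\lambda^{1/j}$ on that interval. Together with Fubini's theorem and compactness, it gives $\Pr[\sigma_u\le\lambda]\le C\lambda^{2\alpha}$ for some $\alpha\in(0,\frac12]$, uniformly in $x\in K$. Taking $\lambda=\sqrt\rho$ proves~\eqref{eq:sub}.

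Now fix $u$, and consider the backward curve $\gamma_u(t)=\Phi_{u,-t}(x)$ for $t\in[0,\Tp]$. It satisfies $\|\ddot\gamma_u\|\le C\|\dot\gamma_u\|$, so its speed is comparable to $\sigma_u$. Moreover, $[0,\Tp]$ splits into a bounded number of intervals on each of which $\gamma_u$ advances in a fixed direction at speed at least $c\sigma_u$. If $\Phi_{u,t}(v)\in\B_\rho(x)$, then $\|v-\gamma_u(t)\|\le L\rho$. Hence, for uniform $t$,
\begin{equation}\label{eq:time}
\Pr[\Phi_{u,t}(v)\in\B_\rho(x)]\le C\min\{1,\rho/\sigma_u\}\cdot\mathbf 1[\dist(v,\gamma_u)\le L\rho].
\end{equation}
With~\eqref{eq:sub}, this proves (a).

The curve has length at most $C\sigma_u$, so for $\lambda\ge1$,
\begin{equation}\label{eq:tube}
|\{s:\dist(s,\gamma_u)\le\lambda h\}|\le C\lambda^dh^{d-1}(h+\sigma_u).
\end{equation}
In (b), only samples within $(L+1)h$ of $\gamma_u$ can contribute. By~\eqref{eq:sub}--\eqref{eq:tube}, the probability is at most
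\begin{equation}\label{eq:combine}
C\,\E\big[\min\{1,\rho/\sigma_u\}\,h^{d-1}(h+\sigma_u)\big]
\le C(h^d\rho^\alpha+h^{d-1}\rho)\le Ch^d(\rho/h)^\alpha .
\end{equation}

For (c), choose $\delta_0$ so that the compact set $\{\Phi_\xi^{-1}(x):x\in\B_{\delta_0}(\xin),\ \xi\in\Xi\}$ lies in $\Ro$. This set contains all the curves $\gamma_u$. Let $\delta$ be as in Lemma~\ref{lem:cell} for it. We may assume that $k\ge1$, $\rho k^{1/d}\le1$ and $L\rho\le\delta/4$, as otherwise the claim is trivial.

Consider iteration $i+1$, where $1\le i<k$, and put $h=i^{-1/d}\ge\rho$. If $\dist(v(s),\gamma_u)\le L\rho$, then $\dist(s,V_i)\ge\dist(s,\gamma_u)-L\rho$. When $\dist(s,\gamma_u)=\lambda h$ with $\lambda\ge4L$, this has probability at most $Ce^{-c\lambda^d}$, by Lemma~\ref{lem:cell} at the point of $\gamma_u$ nearest to $s$. Summing over unit ranges of $\lambda$ and using~\eqref{eq:tube}, we obtain
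\[
\E\,|\{s\in\X:\dist(v(s),\gamma_u)\le L\rho\}|\le Ch^{d-1}(h+\sigma_u),
\]
where the expectation is over $V_i$. By~\eqref{eq:time} and~\eqref{eq:combine}, iteration $i+1$ adds a vertex in $\B_\rho(x)$ with probability at most $C\rho^\alpha i^{\alpha/d-1}$. Sum over $i$, and use (a) for the first iteration.
\end{proof}

It remains to deal with the dependence between a desired path and the rest of the tree. We do so by inserting the path into a run that is independent of it.

Fix sets $G\subset\Xi^m$ and $S\subset\X$ of positive measure, and a radius $\rho>0$. Declare certain vertices \emph{admissible}: either the root alone, or all vertices in a given set of states. Assume that every word of $G$ generates a trajectory of clearance greater than $\rho$ from every admissible vertex. A \emph{chain} is a directed path in the tree that begins at an admissible vertex and whose word belongs to $G$.

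Given an initial tree, a \emph{trial} consists of three independent objects: a run of $n$ iterations, with vertex sets $V_0\subset\dots\subset V_n$; a uniform state $s_*\in S$; and a uniform word $w\in G$. Let $z_0$ be the vertex of $V_0$ selected by $s_*$, and let $z_1,\dots,z_m$ be the states generated by $w$ from $z_0$. These states are not added to the tree. The trial is \emph{clean} if
\begin{itemize}
\item[(C1)] $z_0$ is admissible, and is also the vertex of $V_n$ selected by $s_*$;
\item[(C2)] $z_1,\dots,z_{m-1}$ are farther than $2\rho$ from $V_n$ and from each other;
\item[(C3)] no state sampled in the run lies in $\cell(z_j,V_0)$ for any $1\le j\le m$.
\end{itemize}

\begin{lemma}\label{lem:insert}
From any initial tree, the probability that the tree contains a chain after $n+m$ iterations is at least $\frac{\Gamma}{1+\Gamma}\Pr[\text{the trial is clean}]$, where
\[
\Gamma=\binom{n+m}{m}\,\frac{|G|}{|\Xi|^m}\,\frac{|S|}{|\X|}\left(\frac{|\B_\rho|}{|\X|}\right)^{m-1}.
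\]
\end{lemma}
\begin{proof}
Denote the probability in question by $P$. For $I=\{i_1<\dots<i_m\}\subset\{1,\dots,n+m\}$, form a trial from the $n+m$ draws as follows. The run uses the draws outside $I$, in order. The state $s_*$ is the one drawn at $i_1$, and $w$ consists of the labels drawn at $I$. Let $E_I$ be the event that $s_*\in S$, $w\in G$, the trial is clean, the final tree of its run has no chain, and the state drawn at $i_{j+1}$ lies in $\B_\rho(z_j)$ for $1\le j<m$. These balls lie in $\X$, and a run of $n$ iterations ends with a chain with probability at most $P$. Therefore
\begin{equation}\label{eq:sumI}
\sum_I\Pr[E_I]\ge\Gamma\,(\Pr[\text{clean}]-P).
\end{equation}

On $E_I$, the tree built from all $n+m$ draws is the tree of the trial's run together with the path $z_0,z_1,\dots,z_m$. This follows by induction on the iterations. By (C3), a sample outside $I$ is strictly closer to $V_0$ than to $z_1,\dots,z_m$, so it acts as it does in the trial's run. By (C1), iteration $i_1$ selects $z_0$. By (C2), iteration $i_{j+1}$ selects $z_j$. The inserted edges are valid, so the tree contains a chain.

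The trial's run has no chain, and the inserted vertices have no descendants outside the inserted path. Hence every chain ends at an inserted vertex, and $z_m$ is the youngest vertex at which a chain ends. The set $I$ consists of the birth times of this vertex and its $m-1$ nearest ancestors. So $I$ is determined by the draws, and the events $E_I$ are disjoint. The left side of~\eqref{eq:sumI} is thus at most $P$, and the claim follows by rearranging.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:ao}
Let Assumption~\ref{as:main} hold, let the nonempty word $w^*$ generate a valid trajectory from $\xin$, and let $\varepsilon>0$. There are $a,b>0$, depending on $w^*$ and $\varepsilon$, such that the probability that the tree has no $\varepsilon$-copy of $w^*$ after $k\ge1$ iterations is
\begin{itemize}
\item[(i)] at most $ak^{-b}$ if the start is sheltered;
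\item[(ii)] at most $a\exp(-k^b)$ if the start is transient.
\end{itemize}
In each case a bound of the same form holds for $\Pr[Y_k\ge c^*+\varepsilon]$, and RRT is AO.
\end{theorem}

\begin{proof}
In both cases $G$ will be a product of small compact neighborhoods of the individual controls and durations of a word. The labels of a uniform $w\in G$ are then independent and have bounded densities, so Lemma~\ref{lem:crowd} applies to them with larger constants.

\emph{Case (i).} Only the root is admissible. By Krener's theorem, choose a very short word $w^0$ of length $d$ whose endpoint from $\xin$ is nonsingular in the durations. Let $G\subset\Xi^m$ be a small neighborhood of the concatenation $w^0w^*$. For $w\in G$, let $z_0=\xin,z_1,\dots,z_m$ be the states it generates. We can arrange the following.
\begin{itemize}
\item Every $w\in G$ is valid from $\xin$, and every chain is an $\varepsilon$-copy.
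\item The states $z_0,\dots,z_{d-1}$ lie in $\B_{\delta_0}(\xin)$.
\item For uniform $w\in G$, each of $z_d,\dots,z_m$ has a bounded density.
\end{itemize}
For the last property, $z_d$ is a uniformly bi-Lipschitz function of the first $d$ durations, and the later states are its images under independent bi-Lipschitz maps. Since $\xin\in\Ro$, all these trajectories lie in a compact set $K\subset\Ro$. Take $\alpha$ from Lemma~\ref{lem:crowd} for $K$, and put $\beta=\alpha/2$.

We first control the crowding of the first $d$ states, which need not have densities. Fix an integer $H\ge4$ with $H^{-\beta/d}\le\frac12$. Let $V_k^-$ be the set of non-root vertices, and define
\[
Z_i=H^{-i\beta/d}\ \E_w\sum_{j=0}^{d-1}\dist\big(z_j,V^-_{H^i}\big)^{-\beta},
\]
where $\E_w$ averages over $w\in G$ only and the distance to the empty set is infinite. Round $i$ consists of the iterations from $H^i+1$ to $N:=H^{i+1}$. Let $\mathcal H_i$ be the history before it. If $W$ is the set of vertices added in the round and $z\in K\cap\B_{\delta_0}(\xin)$, then Lemma~\ref{lem:crowd}(c) gives
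\[
\Pr\big[(N^{1/d}\dist(z,W))^{-\beta}\ge x\mid\mathcal H_i\big]\le Cx^{-2}
\qquad(x>0).
\]
Integrating this tail, we obtain
\begin{equation}\label{eq:drift}
\E[Z_{i+1}\mid\mathcal H_i]\le\tfrac12Z_i+C_1
\end{equation}
for a constant $C_1>0$. The same estimate, applied from iteration zero, shows that each $Z_i$ has finite mean.

Next we claim that there is $c_1\in(0,\frac12]$ such that, for all large $i$,
\begin{equation}\label{eq:round}
\Pr[\text{there is a chain after round }i\mid\mathcal H_i]\ge c_1
\quad\text{on }\{Z_i\le8C_1\}.
\end{equation}
For small constants $\lambda,\theta\in(0,\frac18)$, put $\rho=\lambda N^{-1/d}$, $n=\lfloor\theta N\rfloor$ and $S=\B_\rho(\xin)$. Apply Lemma~\ref{lem:insert} to the last $n+m$ iterations of the round. For large $i$, at least $N/2$ iterations of the round precede them. Those iterations, followed by the trial's run, form an ordinary run of RRT that is independent of $w$. The trial is clean unless one of the following events occurs; the bounds are conditional on $\mathcal H_i$.
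\begin{itemize}
\item Some $z_j$ with $0\le j<d$ is within $2\rho$ of $V^-_{H^i}$. By Markov's inequality, this has probability at most $(2\lambda)^\beta Z_i$.
\item Some $z_j$ with $0\le j<d$ is within $2\rho$ of a later vertex. By Lemma~\ref{lem:crowd}(c), this has probability at most $C\lambda^\alpha$.
\item Some $z_j$ with $j\ge d$ is within $2\rho$ of a vertex. By the density bound, this has probability at most $CN\rho^d=C\lambda^d$.
\item Two of $z_0,\dots,z_m$ are within $2\rho$ of each other. By Lemma~\ref{lem:crowd}(a), applied to the label that produces the later one, this has probability at most $C\rho^\alpha$.
\item A sample of the trial's run violates (C3) for these states. The cells in (C3) have expected measure at most $C/N$ by Lemma~\ref{lem:cell}, so this has probability at most $Cn/N\le C\theta$.
\end{itemize}
Indeed, outside the first two events no other vertex is within $2\rho$ of the root, which gives (C1), and the first four events account for (C2). Choose $\lambda$ and $\theta$ so that the five bounds sum to at most $\frac12$ when $Z_i\le8C_1$. Since $\Gamma\ge cn^m\rho^{dm}\ge c(\theta\lambda^d)^m$ for large $i$, this proves~\eqref{eq:round}.

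Finally, let $\chi_i$ be the indicator that there is no chain after $H^i$ iterations, and let $\zeta=c_1/(2C_1)$. By~\eqref{eq:drift} and~\eqref{eq:round}, for large $i$,
\begin{align*}
\E[\chi_{i+1}(1+\zeta Z_{i+1})\mid\mathcal H_i]
&\le\chi_i\big(1-c_1\mathbf 1[Z_i\le8C_1]+\tfrac12\zeta Z_i+\tfrac12c_1\big)\\
&\le\chi_i\big(1-\tfrac12c_1+\tfrac34\zeta Z_i\big)
\le(1-\tfrac12c_1)\,\chi_i(1+\zeta Z_i).
\end{align*}
The second step uses $\zeta Z_i/4\ge c_1$ when $Z_i>8C_1$. Hence $\E\chi_i\le C(1-c_1/2)^i$, which proves (i).

\emph{Case (ii).} Let $m$ be the length of $w^*$, and let $G$ be a small neighborhood of $w^*$. Choose $\delta$ as in Definition~\ref{def:start}, and so small that every word of $G$ is valid from every state of $\B_\delta(\xin)$. By Krener's theorem, $\Ro\cap\B_\delta(\xin)$ contains a ball $A=\B_{2\eta}(y_0)$. Declare the vertices in $A$ admissible, and put $S=\B_\eta(y_0)$. The path from the root to an admissible vertex has duration at most $\varepsilon$, so every chain completes an $\varepsilon$-copy.

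The trajectories generated by $G$ from $A$ lie in a compact set $K\subset\Ro$. Let $K'\subset\Ro$ be a compact neighborhood of $K$, and take $\alpha$ from Lemma~\ref{lem:crowd} for $K'$. For large $k$, put
\[
\mu=\frac{\alpha}{8dm},\qquad h=k^{(\mu-1)/d},\qquad
\rho=hk^{-2\mu/\alpha},\qquad n=\lfloor k^{1-2\mu}\rfloor .
\]
By~\eqref{eq:disp}, after $\lceil k/2\rceil$ iterations every point of $K'$ is within $h$ of a vertex, except with probability $Ck\exp(-ck^\mu)$. Suppose that this holds. Divide the remaining iterations into at least $ck^{2\mu}$ windows of length $n+m$. Condition on the history before one of them, and consider a trial from the current tree.

For (C1), the vertex $z_0$ is within $h$ of $s_*$, so it is admissible. It can cease to be selected only if one of the at most $n$ new vertices is within $h$ of $s_*$. This has probability at most $Cnh^d\le Ck^{-\mu}$.

For (C2), condition on the trial's run and on the labels $\xi_2,\dots,\xi_m$. If $z_j$ is within $2\rho$ of a vertex $x$, then $z_1$ is within $2L^m\rho$ of $x'=\Phi^{-1}_{(\xi_2,\dots,\xi_j)}(x)$, where $x'=x$ if $j=1$. For large $k$ this requires $x'\in K'$, and by Lemma~\ref{lem:crowd}(b) it has probability at most $Ch^d(\rho/h)^\alpha$. There are at most $k+1$ vertices, so the total is at most $Ck^{-\mu}$. By Lemma~\ref{lem:crowd}(a), two of the $z_j$ are within $2\rho$ of each other with probability at most $C\rho^\alpha$.

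For (C3), the cell of each $z\in K$ lies in $\B_{2h}(z)$. Indeed, if $\|s-z\|>2h$, then a vertex lies within $h$ of the point at distance $2h$ from $z$ toward $s$, and this vertex is closer to $s$ than $z$ is. So (C3) fails with probability at most $Cnh^d\le Ck^{-\mu}$.

Thus the trial is clean with probability at least $\frac12$ for large $k$. Also
\[
\Gamma\ge cn^m\rho^{d(m-1)}\ge ck^{1-2m\mu-2dm\mu/\alpha}\ge ck^{1/2}.
\]
By Lemma~\ref{lem:insert}, each window ends with a chain with conditional probability at least $\frac14$. The probability of having no chain after $k$ iterations is at most $Ck\exp(-ck^\mu)+(3/4)^{ck^{2\mu}}$. This proves (ii) with $b=\mu/2$.

\emph{Costs.} Choose a solution $w^*$ of cost less than $c^*+\varepsilon$. For small $\varepsilon'$, every $\varepsilon'$-copy of it is a solution of cost less than $c^*+\varepsilon$. This gives the bounds on $\Pr[Y_k\ge c^*+\varepsilon]$. Since $Y_k$ is nonincreasing and at least $c^*$, it converges to $c^*$ almost surely.
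\end{proof}

\section{Limits of the optimality guarantee}\label{sec:limits}
We show that the difference between the two rates in Theorem~\ref{thm:ao} is real, and that its condition on the start cannot be removed.

\subsection{Slow convergence when the robot can return}
Let $p(\varepsilon)$ be the probability that a uniform label is the first label of some solution of cost less than $c^*+\varepsilon$.

\begin{theorem}\label{thm:slow}
Let Assumption~\ref{as:main} hold and let $\xin\in\Ro$. There are $C,p_0>0$, independent of $\varepsilon$, such that if $p(\varepsilon)\le p_0$, then
\[
\Pr[Y_k\ge c^*+\varepsilon]\ge k^{-Cp(\varepsilon)}\qquad\text{for all }k\ge2 .
\]
In particular, if $p(\varepsilon)$ is small enough, the number of iterations needed to achieve $Y_k<c^*+\varepsilon$ has infinite mean.
\end{theorem}
\begin{proof}
For $j\ge0$, let $A_j$ be the event that some iteration in $[2^j,2^{j+1})$ selects the root and draws one of the labels counted by $p(\varepsilon)$. If none of $A_0,\dots,A_{\lfloor\log_2k\rfloor}$ occurs, then $Y_k\ge c^*+\varepsilon$.

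For $j\ge1$, the first $2^{j-1}-1$ iterations determine $A_0,\dots,A_{j-2}$. Condition on them. By Lemma~\ref{lem:cell}, each iteration in $[2^j,2^{j+1})$ selects the root with probability at most $C2^{-j}$. Its label is independent of the selection. So $A_j$ has conditional probability at most $q:=Cp(\varepsilon)$, and we may assume that $\Pr[A_0]\le q$ as well.

Let $a_j$ be the probability that none of $A_0,\dots,A_j$ occurs, with $a_{-1}=a_{-2}=1$. Then $a_j\ge a_{j-1}-qa_{j-2}$. If $q\le\frac14$, induction gives $a_j\ge(1-2q)a_{j-1}$. The required probability is therefore at least $(1-2q)^{1+\log_2k}\ge k^{-Cp(\varepsilon)}$. This is not summable when $Cp(\varepsilon)\le1$.
\end{proof}

For example, let $f$ be linear in $u$, let $\U$ be the unit ball of a norm $\|\cdot\|_\U$, and let the cost be the duration. Traversing a first edge $(u,t)$ at full speed saves time $t(1-\|u\|_\U)$, so $p(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$. For small $\Tp$, RRT is AO by Theorem~\ref{thm:ao}. Yet for small $\varepsilon$ it needs at least $\exp(c/(\varepsilon\log(1/\varepsilon)))$ iterations to come within $\varepsilon$ of the optimum with probability $\frac12$.

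\subsection{A problem on which RRT is not AO}
Consider a point robot in a convex room, with
\begin{equation}\label{eq:ex}
\X=[-2,2]^2,\quad \F=\{|x_1|+|x_2|<1\},\quad \U=[-1,1]^2,\quad f(x,u)=(u_1,u_2^3).
\end{equation}
Let $\xin=0$, let $\Xg$ be the open disc of radius $\frac14$ centered at $(\frac12,0)$, and let the cost be the duration. Assumption~\ref{as:main} holds, $\R=\F$, and $c^*=\frac14$.

\begin{theorem}\label{thm:counter}
On problem~\eqref{eq:ex}, RRT is AO if $\Tp<\frac12$. If $\Tp=3$, then almost surely the root has finitely many children and $\lim_kY_k>c^*$.
\end{theorem}
\begin{proof}
The states $\Phi_\xi^{-1}(0)$ form the square $[-\Tp,\Tp]^2$. For $\Tp<\frac12$ the start is sheltered, and Theorem~\ref{thm:ao} applies.

Let $\Tp=3$. For $v\in\F$ and $t\in[2,3]$, the map $u\mapsto v+t(u_1,u_2^3)$ is injective on $\U$, its image contains $\F$, and its Jacobian is $3t^2u_2^2\le27$. By convexity, an edge that ends in $\F$ is valid. So each iteration adds a vertex in a given Borel set $B\subset\F$ with conditional probability at least $c|B|$. For the corner $o=(-1,0)$, it follows that
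\begin{equation}\label{eq:corner}
\dist(o,V_k)\le k^{-1/3}
\end{equation}
except with probability $\exp(-ck^{1/3})$.

Let $W=\B_{1/10}((-\frac32,0))\subset\X$. For $v\in\F$, the vector $e=v-o$ satisfies $e_1\ge\|e\|/\sqrt2$ and $\|e\|\le2$. For $s\in W$ we then have $(o-s)\cdot e\ge\|e\|/4$, and so
\[
\tfrac12\|e\|\le\|v-s\|^2-\|o-s\|^2\le4\|e\| .
\]
Given~\eqref{eq:corner}, every later sample in $W$ therefore selects a vertex within $8k^{-1/3}$ of $o$.

Let $k$ be large and $r=k^{-5/9}$. A propagation from such a vertex into $\B_r(0)$ with $t\in[2,3]$ has $|u_2|^3\le Ck^{-1/3}$, so its Jacobian is at most $Ck^{-2/9}$. Hence each iteration after the $k$th adds a vertex in a given Borel set $B\subset\B_r(0)$ with conditional probability at least $ck^{2/9}|B|$.

Divide $\B_r(0)\setminus\{0\}$ into eight sectors of angle $\pi/4$. After $k$ further iterations every sector contains a vertex, except with probability $8\exp(-ck^{11/9}r^2)=8\exp(-ck^{1/9})$. If $\|s\|>r$ and $v$ is a vertex in the sector that contains the direction of $s$, then
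\[
\|s-v\|^2\le\|s\|^2-\sqrt2\,\|s\|\|v\|+\|v\|^2<\|s\|^2 .
\]
So the cell of the root lies in $\B_r(0)$. We conclude that $\E|\cell(0,V_{2k})|\le Ck^{-10/9}$. Cells only shrink, and this bound is summable, so almost surely the root is selected finitely often.

Almost surely every label drawn satisfies $t(1-u_1)>0$. Since $\dot x_1\le1$, a solution with first label $(u,t)$ has duration at least $\frac14+t(1-u_1)$. Taking the minimum over the finitely many edges at the root gives $\lim_kY_k>\frac14$.
\end{proof}

\section{Discussion}\label{sec:disc}
For the systems considered here, nearest-neighbor selection covers the interior of the reachable set at the optimal rate. From a sheltered or transient start it also loses no trajectories. For a sheltered start, Theorem~\ref{thm:slow} shows that the benefit of cost-aware planners such as AO-RRT lies in their speed of convergence. It also explains why plain RRT can appear to stall in experiments while converging in the limit.

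Our conditions on the start are sufficient, and we do not claim that they are necessary. Two cases remain. One is a non-transient start on the boundary of $\R$. The other is a start in $\Ro$ that is not sheltered. The counterexample belongs to the second case, but relies on an exact alignment between the start and a corner. Is RRT AO for almost every such start, whatever the value of $\Tp$?

The constants in our bounds are not explicit, and can be very poor for unstable systems or narrow passages. The proofs also use analytic dynamics and uniform state samples. Extensions to Lipschitz dynamics and to goal-biased sampling are left open.

\end{document}
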